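# TREE-BASED SPECULATIVE DECODING WITH OPTIMAL WATERMARK LOSS VIA PRIORITY RACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A watermarked language model should decode as quickly as an unwatermarked one. Vocabulary partitioning lets it draft $k$ tokens per node, but guarantees only the single-draft acceptance rate $1-\mathrm{TV}(P,Q)$ and leaves the detector with two candidate pseudorandom sources. We give an unbiased decoder with a single source and acceptance rate at least $1-\max_C\{Q(C)^k-P(C)\}$. This is the optimal-transport rate of $k$ independent drafts, and no drafting rule admits a better guarantee in terms of the likelihood ratio. The decoder loses less than Euler's constant, about $0.577$ nats, of expected Gumbel score per token. For every $k$ and every value of the rate, we determine the worst-case loss exactly and show that no watermark with model-independent scores loses less. When $P/Q$ is bounded, both the rejection probability and the loss decay exponentially in $k$. For $k\ge2$, a variant also retains a constant fraction of the signal at arbitrarily low entropy.

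## 1 INTRODUCTION

Watermarks make generated text traceable by tying each token to pseudorandom numbers that a detector can recompute (Aaronson, 2023). Speculative decoding makes generation faster by letting a target model $P$ check the proposals of a cheap draft model $Q$ (Chen et al., 2023; Leviathan et al., 2023). The two techniques compete for the same decision. The watermark favors a token with a high score, while speculation favors a token that has been drafted (Hu & Huang, 2024; He et al., 2026).

Draft trees give the verifier more choice. Anonymous (2026) builds a watermarked tree by drawing one child from each of $k$ vocabulary blocks. The main result of that paper is that the decoder is unbiased and accepts with probability $A_k\ge1-\mathrm{TV}(P,Q)$. This bound does not grow with $k$, and no bound is given on the detector's score. Liu et al. (2026) keep the Gumbel-max watermark intact, but their acceptance rate can fall below $1-\mathrm{TV}(P,Q)$ for every $k$. Without a watermark, $k$ independent drafts can achieve $1-\rho_k$ (Hu et al., 2025), where

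$$\rho_k(P,Q)=\max_{C\subseteq\mathcal W}\{Q(C)^k-P(C)\}\tag{1}$$

and $\mathcal W$ is the vocabulary.

This gap leads to our question: *Can a watermarked draft tree reach the rate $1-\rho_k$, and exactly how much watermark signal does this cost?* We impose four requirements. (**R1**) The children of a node are distinct, and the detector reads one source. (**R2**) The output has law $P$. (**R3**) The acceptance rate is at least $1-\rho_k$. (**R4**) The worst-case loss of signal is as small as (**R3**) permits.

**Contributions.** We meet all four requirements with a procedure that we call a *priority race*.

- **A single-source decoder.** The drafts are the leaders of one exponential race. The verifier converts their finishing times into priorities and selects the highest (**R1**).
- **Theoretical guarantees.** The decoder is unbiased (**R2**), has $A_k\ge1-\rho_k$ (**R3**), and loses at most an explicit amount $\ell_k(\rho_k)<0.578$ of signal. We give further bounds for low entropy and for large $k$.
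- **Matching lower bounds.** Neither $\rho_k$ nor $\ell_k$ can be reduced by changing the drafter, the verifier, or the distribution of the key (**R4**).

**Paper organization.** Section 2 fixes the definitions. Section 3 describes the decoder and states the theorems, and Section 4 compares them with earlier guarantees. App. A discusses related work and the ideas we borrow. App. B contains the proofs.

## 2 PRELIMINARIES

**Watermark embedding and detection.** At each prefix, the key assigns independent uniform variables $U_w$ to the tokens of the finite vocabulary $\mathcal W$. We treat pseudorandom variables as truly random and independent across prefixes. Logarithms are natural.

Put $E_w=-\log U_w$ and $G_w=-\log E_w$. The score $G_w$ is standard Gumbel, with mean Euler's constant $\gamma$. For an output token $W\sim P$, define the *signal*

$$\mathsf{Sig}=\mathbb E[G_W]-\gamma .$$

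The signal is zero if $W$ is independent of the key. Since $\mathbb E\max_w(G_w+\log P_w)=\gamma$, we always have $\mathsf{Sig}\le\mathrm{Ent}(P)$. The Gumbel-max watermark $W=\arg\min_wE_w/P_w$ attains equality. We therefore call $\mathrm{Ent}(P)-\mathsf{Sig}$ the *loss*.

**Speculative decoding with several drafts.** The drafter uses $Q$ and the key to choose a set $\mathcal D$ of at most $k$ tokens. The verifier also sees $P$, and outputs $W\sim P$. As in Anonymous (2026), the *sampling efficiency* is $A_k=\mathbb P(W\in\mathcal D)$.

For $k$ independent drafts from $Q$, Hu et al. (2025) prove that the largest possible efficiency is $1-\rho_k$. They also show that the maximum in (1) is attained on an initial segment of the tokens sorted by increasing $P_w/Q_w$. We use these facts only for comparison and for the running time.

## 3 METHOD

At each node, the children are the $k$ tokens of $\operatorname{supp}Q$ with the smallest $E_w/Q_w$, or the whole support if it is smaller. Verification starts at the root and continues while the emitted token is a child. At a leaf, a bonus token is drawn by Gumbel-max. It remains to specify the token emitted at an internal node.

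### 3.1 Algorithm Description

**Main motivation: let the key make the verifier's random choices.** A verifier that chooses among $k$ drafts with independent coins ignores their scores. We use the finishing times of the race in place of those coins, so that a high score helps a token to be selected. The difficulty is to do this while keeping the output law exact.

**Allocating priorities.** Write $\rho=\rho_k(P,Q)$ and

$$y_0=\rho^{1/k},\qquad h(y)=ky^{k-1}\mathbf 1\{y>y_0\}\quad(0\le y\le1).$$

Thus $h$ is the density of the maximum of $k$ uniform variables, cut off at $y_0$. We divide Lebesgue measure on $[0,1]$ into measures $\nu_w$, with $\nu_w=0$ when $Q_w=0$.

Start with a pointer $z=1$ and an empty pool $\mu=0$, and write $|\mu|$ for the mass of the pool. Serve the tokens of $\operatorname{supp}Q$ in nonincreasing order of $R_w=P_w/Q_w$. To serve $w$:

1. Lower $z$, adding Lebesgue measure on the traversed interval to $\mu$. Stop as soon as $|\mu|\ge Q_w$ and $\int h\,d\mu\le R_w|\mu|$. The pointer need not move.
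2. Set $\nu_w=(Q_w/|\mu|)\mu$ and subtract $\nu_w$ from the pool.

Define

$$a_w=\int h\,d\nu_w,\qquad r_w=P_w-a_w,\qquad y_w(d)=\max\{y:\nu_w([y,1])\ge d\}\quad(0<d\le Q_w).$$

**Lemma 3.1 (Allocation).** *The procedure is well defined. Each $\nu_w$ has mass $Q_w$, and these measures sum to Lebesgue measure. Moreover, $r_w\ge0$ and $\sum_wr_w=\rho$. If $r_w>0$, then $\nu_w([0,y_0])=0$.*

**Draft token verification.** The verifier uses auxiliary pseudorandom variables, independent of $(E_w)$. The detector does not need them.

> **Pseudocode 1** Priority race at one node.
>
> 1. Extend each $E_w$ by auxiliary $\mathrm{Exp}(1)$ gaps to a unit-rate Poisson process. Divide its points by $Q_w$ to obtain the arrivals of $w$.
> 2. Let $T_1<\dots<T_k$ be the first $k$ arrivals overall, with tokens $X_1,\dots,X_k$. These tokens may repeat, and all lie in $\mathcal D$.
> 3. Set $\tau=T_k+\xi$ for an auxiliary $\xi\sim\mathrm{Exp}(1)$. Give arrival $j$ the priority $Y_j=y_{X_j}(Q_{X_j}T_j/\tau)$. Let $Y=\max_jY_j$.
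> 4. *Direct output.* If $Y>y_0$, return the token of highest priority.
> 5. *Fallback.* Otherwise, return $\arg\min_{w:r_w>0}(E_w-Q_wT_k)/r_w$.

The computation takes $O(|\mathcal W|\log|\mathcal W|+k|\mathcal W|)$ real operations, plus one monotone scalar equation per token. The detector reads $U_W$, exactly as it would without speculation.

### 3.2 Theoretical Guarantees

**Setup and notation.** Fix a prefix. Let $H_k=\sum_{i=1}^k1/i$, with $H_0=0$, and put

$$c_k=H_{k-1}-\log k,\qquad \ell_k(\rho)=(1-\rho)c_k+\frac\rho k\log\frac1\rho,\qquad \ell_k^*=\max_{0\le\rho\le1}\ell_k(\rho)=c_k+\frac{e^{-1-kc_k}}k .$$

The sequence $\ell_k^*$ begins $0.368,\,0.406,\,0.438,\,0.462$ and increases to $\gamma$.

**Unbiasedness.** Using the same source for every branch and for the fallback does not distort the output.

**Theorem 3.1 (Unbiasedness).** *The priority race outputs $W\sim P$.*

The output is a deterministic function of the pseudorandom variables. It therefore also has the maximum watermark strength $\mathrm{Ent}(P)$ in the sense of He et al. (2026).

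**Sampling efficiency and watermark signal.** Our main theorem controls both quantities at once.

**Theorem 3.2 (Efficiency and signal).** *For all $P$, $Q$ and $k\ge1$, the priority race satisfies*

$$A_k\ge1-\rho_k(P,Q),\qquad \mathsf{Sig}\ge\mathrm{Ent}(P)-\ell_k\big(\rho_k(P,Q)\big).$$

We have $\rho_k\le\rho_1=\mathrm{TV}(P,Q)$. The inequality is strict when $k\ge2$, $P\ne Q$ and $\operatorname{supp}P\subseteq\operatorname{supp}Q$, because a set of positive value in (1) then has $0<Q(C)<1$. Theorem 3.2 thus strengthens the efficiency guarantee of Anonymous (2026, Thm. 3.2), while reducing the number of sources from two to one.

Since $-\log(1-U_w)\ge G_w$, the theorem also shows that Aaronson's score $-\log(1-U_W)$ has mean greater than $\mathrm{Ent}(P)$. The signal bound extends to whole texts.

**Corollary 3.1.** *Let $G_1,\dots,G_n$ be the scores of the first $n$ emitted tokens $w_{1:n}$. With probability at least $1-\beta$,*

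$$\sum_{t=1}^n(G_t-\gamma)\ge\log\frac1{P(w_{1:n})}-n\ell_k^*-\sqrt{13n/\beta}.$$

**Optimality.** A *scheme* consists of a key $\zeta$, scores $G_w(\zeta)$, a drafter and a verifier. The key and scores do not depend on $(P,Q)$. Each score is standard Gumbel, but different scores may be arbitrarily dependent. The drafter and verifier are as in Section 2 and may use private coins. Any score with a continuous null law can be normalized in this way, including the statistic selected by the Gumbel-max detector of Anonymous (2026).

**Theorem 3.3 (Optimality).** *Fix $k\ge1$ and $\varepsilon>0$.*

*(a) Let $(P,Q)$ be a pair with $Q$ rational. On every sufficiently large vocabulary, every scheme has $A_k\le1-\rho_k(P,Q)+\varepsilon$ on some pair with the same law of the likelihood ratio under the draft distribution.*

*(b) Let $\rho\in[0,1]$. On every sufficiently large vocabulary, every scheme satisfying $A_k\ge1-\rho_k$ on all pairs has a pair $(P,Q)$ with*

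$$\rho_k(P,Q)=\rho\qquad\text{and}\qquad\mathsf{Sig}\le\mathrm{Ent}(P)-\ell_k(\rho)+\varepsilon .$$

Hence, over unrestricted vocabulary sizes, the minimax loss under (**R3**) is exactly $\ell_k(\rho)$.

**Low entropy.** An additive bound says little when $\mathrm{Ent}(P)$ is small. For $k\ge2$, we handle this case by always drafting the heavy tokens.

Let $\mathcal K=\{w:Q_w\ge7/(6k)\}$ and $k'=k-|\mathcal K|\ge1$. Set $Q'_w=0$ on $\mathcal K$ and $Q'_w=kQ_w/k'$ elsewhere. Give the remaining mass to a dummy token of target probability zero. The *pinned race* runs Pseudocode 1 with $(P,Q',k')$. Its draft set consists of $\mathcal K$ and the real tokens drafted from $Q'$.

**Theorem 3.4 (Signal at every entropy).** *For $k\ge2$, the pinned race is unbiased, has $A_k\ge1-\rho_k(P,Q)$, and satisfies*

$$\mathsf{Sig}\ge\max\Big\{\mathrm{Ent}(P)-\ell_k^*,\ \ \mathrm{Ent}(P)-4.2\,(1-\max_wP_w),\ \ \tfrac1{24}\mathrm{Ent}(P)\Big\}.$$

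In particular, the retained fraction of the signal tends to one both as $\mathrm{Ent}(P)\to0$ and as $\mathrm{Ent}(P)\to\infty$.

*Remark 3.1.* The condition $k\ge2$ is necessary. With one draft and independent Gumbel scores, no scheme satisfying (**R3**) retains a constant fraction of the signal on all pairs.

### 3.3 Effects of the Branching Factor

Under vocabulary partitioning, detectability tends to decline as branches are added (Anonymous, 2026, Table 1). For the priority race, the worst-case pair changes with $k$. On pairs with bounded likelihood ratio, rejection and loss vanish together.

**Theorem 3.5 (Exponential decay).** *If $P_w\le MQ_w$ for all $w$, the priority race satisfies*

$$1-A_k\le(1-1/M)^k,\qquad \mathrm{Ent}(P)-\mathsf{Sig}\le(2+k/M)\,e^{1-k/M}.$$

## 4 EXAMPLES

**Dependence on $k$.** Let $Q$ be uniform on $\mathcal W$, and let $P$ be uniform on half of $\mathcal W$. Consider $k$ equal blocks, each with half of its tokens in $\operatorname{supp}P$. This is the large-vocabulary limit of a random partition.

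The recursion in Anonymous (2026, App. C.2) reduces the rejection mass $z$ by $\min\{z/2,1/k\}$ at each block. Starting from $z=1$, it ends at $1/(2k)$.

| Method | Rejection probability | Value at $k=8$ |
|---|---|---|
| Vocabulary partition, guarantee | $\le1/2$ | 0.5 |
| Vocabulary partition, exact | $1/(2k)$ | 0.0625 |
| Priority race | $\le2^{-k}$ | 0.0039 |

**Keeping the Gumbel-max token.** Liu et al. (2026) draft the first $k$ Poisson arrivals and always emit the Gumbel-max token. Their drafts are independent, so their efficiency never exceeds $1-\rho_k$.

Take $P=(1-\delta,\delta,0)$ and $Q=(1-\delta,0,\delta)$. Their method rejects when token 2 wins, and also when token 1 wins after $k$ arrivals of token 3. Its rejection probability is $\delta+(1-\delta)(\delta/(1+\delta))^k$. Ours is $\delta$.

## 5 DISCUSSION

The priority race reaches the optimal-transport acceptance rate with one watermark source, and its worst-case loss of signal is the smallest possible at that rate.

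Both optimality statements are minimax. On a particular pair, especially one with small support, a favorable partition or an optimal verifier for drafts without replacement can exceed $1-\rho_k$. Theorem 3.3(b) concerns the mean Gumbel score and does not bound the power of every test. We have not measured throughput. Natural next steps are the trade-off at rates below $1-\rho_k$ and the joint verification of several tree levels.

## A Related Work

**Speculative decoding.** Sun et al. (2023) formulated multi-draft verification as optimal transport. Khisti et al. (2025) decomposed it into selection followed by correction. Hu et al. (2025) obtained formula (1) and also studied drafting heavy tokens deterministically. Thomas & Pal (2025) compute the transport to arbitrary accuracy. The rate $1-\rho_k$ is therefore known in the absence of a watermark. Our contribution is to attain it with a single watermark source and to determine its exact cost in signal. Our draft sets are those of Kobus & Gündüz (2025) and Yi et al. (2027), whose verifiers emit the Gumbel-max token.

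**Watermarking with speculative decoding.** Besides Anonymous (2026), the closest works are Liu et al. (2026) and Sander et al. (2026). From Liu et al. we take the use of keyed Poisson arrivals as independent drafts, which builds on Li & Anantharam (2021). Our fallback is the race on exponential leftovers of Sander et al., who credit the AutoMark scheme of Gloaguen et al. They use it to keep the same watermark source along a single draft sequence, and they measure the resulting detectability empirically. Pseudorandom acceptance decisions are due to He et al. (2026).

**Reduced-form auctions.** Selecting one of $k$ independent samples with prescribed marginals is the problem solved by Border (1991). Hart & Reny (2015) express its solution through stochastic dominance. Lemma 3.1 is a constructive instance of this theory, and its averaging from the top follows the idea of Azéma & Yor (1979).

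## B Proofs of Main Results

We use $0\log0=0$ and ignore null events. A $\mathrm{Gamma}(i)$ variable has expected logarithm $H_{i-1}-\gamma$. The minimum of $k$ uniform variables has expected logarithm $-H_k$.

### B.1 Proof of Lemma 3.1

Let $C$ be the set of unserved tokens of $\operatorname{supp}Q$. We maintain two invariants between steps.

- (i) The unallocated measure $\mu+\mathrm{Leb}|_{[0,z]}$ has mass $Q(C)$ and $h$-integral at most $P(C)$.
- (ii) If the pool is nonempty, the average of $h$ over it equals the ratio $R_v$ of the last token served.

Whenever the pool is empty, $z=Q(C)$ and the integral in (i) is $(Q(C)^k-\rho)_+$. By (1), this is at most $P(C)$. In particular, the invariants hold initially.

Let $w$ be the next token. Since $P(C)\le R_wQ(C)$, invariant (i) shows that both stopping conditions hold at $z=0$. The conditions are closed, so there is a first stopping point. If $|\mu|=Q_w$ there, the pool is emptied and the invariants persist.

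Suppose instead that $|\mu|>Q_w$. Then $\int h\,d\mu=R_w|\mu|$. This follows by continuity if the pointer moved, and from (ii) and $R_v\ge R_w$ if it did not. Hence $a_w=P_w$, and both invariants again persist.

At the end, all mass has been allocated. The stopping rule gives $a_w\le P_w$, and $\sum_wa_w=\int_0^1h=1-\rho$.

For the last claim, let $C^*$ attain (1), and put $x=Q(C^*)\ge y_0$. The measure $\nu=\sum_{w\in C^*}\nu_w$ has mass $x$ and density at most one. Let $\Delta=y_0-\nu([0,y_0])\ge0$. Since $h$ is nondecreasing,

$$\int_{y_0}^{x+\Delta}h\ \le\ \int h\,d\nu\ \le\ P(C^*)\ =\ \int_{y_0}^{x}h .$$

Thus $\Delta=0$ and $r_w=0$ on $C^*$. Tokens with $r_w>0$ lie outside $C^*$, so they receive no mass in $[0,y_0]$. ∎

### B.2 Proof of Theorem 3.1

The arrivals form a unit-rate Poisson process with independent labels of law $Q$. Therefore $\tau\sim\mathrm{Gamma}(k+1)$. Listed in random order, the pairs $(X_j,T_j/\tau)$ are i.i.d. with law $Q\times\mathrm{Unif}[0,1]$, and they are independent of $\tau$.

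The map $y_w$ sends Lebesgue measure on $(0,Q_w)$ to $\nu_w$. By Lemma 3.1, the priorities in random order are i.i.d. uniform. It follows that $F:=Y^k$ is uniform and

$$\mathbb P(\text{direct output }w,\ Y\in dy)=h(y)\,\nu_w(dy).\tag{2}$$

So $w$ is output directly with probability $a_w$, and the fallback $\{F\le\rho\}$ has probability $\rho$.

Let $Z_w$ be the distance from $Q_wT_k$ to the next point of the unit-rate process of $w$. By the strong Markov property, the $Z_w$ are i.i.d. $\mathrm{Exp}(1)$ and independent of $(X_j,T_j)_{j\le k}$ and $\xi$.

If $r_w>0$, every priority of $w$ exceeds $y_0$. In the fallback, such a token has therefore not arrived, and $Z_w=E_w-Q_wT_k$. Put $s_w=r_w/\rho$. The minimizer of $Z_w/s_w$ has law $s$ and is independent of the minimum $Z\sim\mathrm{Exp}(1)$. Hence

$$\mathbb P(W=w)=a_w+\rho s_w=P_w.\qquad∎$$

If $\rho=0$, we set $s_w=0$ and let $Z$ be an independent $\mathrm{Exp}(1)$ variable. In all cases, $F$, $\tau$ and $Z$ are independent.

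### B.3 Proof of Theorem 3.2

Direct outputs lie in $\mathcal D$, so $A_k\ge1-\rho$. For the signal, we need the following inequality.

**Lemma B.1.** *For $a\ge0$, $r>0$ and $Z\sim\mathrm{Exp}(1)$,*

$$a\log a+r\big(\gamma+\mathbb E\log(a+rZ)\big)\le(a+r)\log(a+r).$$

*Proof.* By scaling, assume $a+r=1$. Let $V$ be uniform on $[0,a]$ with probability $a$, and equal to $a+rZ$ otherwise. Let $V'$ be uniform on $[0,1]$ with probability $a$, and equal to $Z$ otherwise. We claim that

$$\mathbb P(V>t)\le a(1-t)_++re^{-t}=\mathbb P(V'>t).$$

For $t\le a$, the left side is $1-t$, and the claim follows from $1-t\le e^{-t}$. For $t\ge a$, the left side is $re^{-(t-a)/r}$. If $t\ge1$, then $(t-a)/r\ge t$. If $a\le t\le1$, then $t-(t-a)/r=a(1-t)/r$, and we use that $e^{-x}$ is 1-Lipschitz on $[0,\infty)$.

Consequently, $a\log a-a+r\,\mathbb E\log(a+rZ)=\mathbb E\log V\le\mathbb E\log V'=-a-r\gamma$. ∎

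Write $\sigma_w=\mathbb E[(G_w-\gamma)\mathbf 1\{W=w\}]=\sigma_w^{\rm dir}+\sigma_w^{\rm fb}$, splitting according to the type of output.

*Direct outputs.* Since $y_w$ is strictly decreasing, the winning arrival is the first arrival of its token. Therefore

$$E_W=\tau\,\nu_W([Y,1]).\tag{3}$$

Put $m_w(y)=\int_y^1h\,d\nu_w$. For $y>y_0$, monotonicity of $h$ gives $\nu_w([y,1])\le m_w(y)/h(y)$. Also,

$$\int h\log m_w\,d\nu_w=\int_0^{a_w}\log m\,dm=a_w\log a_w-a_w.$$

Combining these facts with (2), (3) and $\mathbb E\log\tau=H_k-\gamma$ yields

$$\sigma_w^{\rm dir}\ge-a_w\log a_w-a_w(H_k-1)+\int h\log h\,d\nu_w.\tag{4}$$

*Fallback outputs.* Suppose $r_w>0$. Let $T$ have the law of $T_k$ conditioned on the fallback, independently of $Z$. Then

$$\sigma_w^{\rm fb}=-r_w\big(\gamma+\mathbb E\log(Q_wT+s_wZ)\big).\tag{5}$$

The measure $\nu_w$ is carried by $(y_0,1]$, where $h\ge k\rho/y_0$. Hence

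$$Q_w\le a_wy_0/(k\rho).\tag{6}$$

The fallback conditions each pair $(X_j,T_j/\tau)$ separately on an event of probability $y_0$. The ratios $T_j/\tau$, in random order, thus remain i.i.d. and independent of $\tau$, with density at most $1/y_0$. Each is stochastically at most a uniform variable on $[1-y_0,1]$. So

$$\mathbb ET\le(k+1)\Big(1-\frac{y_0}{k+1}\Big)=k+1-y_0\le\frac k{y_0},\tag{7}$$

where the last step is $(1-y_0)(k-y_0)\ge0$.

By (6) and (7), $Q_w\mathbb ET\le a_w/\rho$. Jensen's inequality in $T$ gives

$$\sigma_w^{\rm fb}\ge r_w\log\rho-r_w\big(\gamma+\mathbb E\log(a_w+r_wZ)\big).$$

*Combining the two parts.* By (4) and Lemma B.1, every token satisfies

$$\sigma_w\ge-P_w\log P_w-a_w(H_k-1)+\int h\log h\,d\nu_w+r_w\log\rho.\tag{8}$$

The substitution $f=y^k$ gives $\int_0^1h\log h=(1-\rho)\log k-(1-\frac1k)(1-\rho+\rho\log\rho)$. Therefore

$$(1-\rho)(H_k-1)-\int_0^1h\log h-\rho\log\rho=\ell_k(\rho).\tag{9}$$

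Summing (8) over $w$ proves the theorem. ∎

**The constants $\ell_k^*$.** Differentiation shows that $\ell_k$ is maximized at $\rho=e^{-1-kc_k}$. The trapezoid bound gives $c_{k+1}-c_k=\frac1k-\log(1+\frac1k)\ge\frac1{2k(k+1)}$. For $k\ge3$, we have $c_k>0.4$, and hence $e^{1+kc_k}\ge2(k+1)$. Thus $\ell_k^*\le c_{k+1}<\ell_{k+1}^*$. Together with the first three values and $c_k\to\gamma$, this shows that $\ell_k^*$ increases to $\gamma$.

**Proof of Corollary 3.1.** We first show that

$$E_W/P_W\le\max\{\tau/k,Z\}/F.\tag{10}$$

For a direct output, (3) gives $E_W\le\tau a_W/h(Y)$, and $h(Y)\ge kF$. For a fallback output, (6) gives $E_W\le(a_W\tau/k+r_WZ)/\rho$, and $\rho\ge F$.

Let $\Lambda=\log(E_W/P_W)$. By (10), $\mathbb Ee^{\Lambda/2}\le2\sqrt3$. Since $e^\Lambda\ge\min_wE_w/P_w\sim\mathrm{Exp}(1)$, we also have $\mathbb Ee^{-\Lambda/2}\le\sqrt\pi$. The inequality $x^2\le4(e^{x/2}+e^{-x/2}-2)$ gives $\mathbb E\Lambda^2\le13$. Theorem 3.2 gives $\mathbb E\Lambda\le\ell_k^*-\gamma$. Both bounds also hold for bonus tokens, where $e^\Lambda\sim\mathrm{Exp}(1)$.

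A decision uses only the variables at its own prefix. The bounds therefore hold conditionally on the variables at all earlier prefixes of the emitted text. Now write $G_t=-\log P(w_t\mid w_{<t})-\Lambda_t$ and apply Chebyshev's inequality to the martingale part of $\sum_t\Lambda_t$. ∎

### B.4 Proof of Theorem 3.3

Let $N=|\mathcal W|$. Draw distinct tokens $x_1,\dots,x_n,x'_1,\dots,x'_n$ uniformly at random, and let $\mathcal X$ and $\mathcal X'$ be the two sets. In both parts, the draft distribution is uniform on $\mathcal X$. The drafter thus learns neither the order of $\mathcal X$ nor the set $\mathcal X'$, and

$$\mathbb P(\mathcal D\cap\mathcal X'\ne\emptyset)\le kn/(N-n).\tag{11}$$

It suffices to prove each bound on average over this draw.

**Part (a).** Choose $n$ so that every $nQ_w$ is an integer. For each $w\in\operatorname{supp}Q$, allot $nQ_w$ indices to $w$, each with target mass $P_w/(nQ_w)$. Put the remaining target mass on $\mathcal X'$. This preserves the law of the likelihood ratio.

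Let $C\subseteq\operatorname{supp}Q$ attain (1), and let $\widetilde C$ be the set of tokens allotted to $C$. Given $\mathcal X$ and $\mathcal D$, it is a uniform subset of $\mathcal X$ of size $nQ(C)$. Hence $\mathcal D\cap\mathcal X\subseteq\widetilde C$ with probability at least $Q(C)^k-o(1)$ as $n\to\infty$. On this event, and outside the event in (11), acceptance requires $W\in\widetilde C$. The average efficiency is therefore at most

$$P(C)+1-Q(C)^k+o(1)+kn/(N-n).$$

Take $n$ large, and then $N$ large.

**Part (b).** Consider any sequence of admissible schemes with $N\to\infty$, and let $n=\lfloor N^{1/3}\rfloor$. Define $y_0$ and $h$ from the given $\rho$. Set

$$P(x_j)=\int_{(j-1)/n}^{j/n}h,\qquad P(x_j')=\rho/n.$$

Then $\rho_k(P,Q)=\max_j\{(j/n)^k-((j/n)^k-\rho)_+\}=\rho$. By bounded convergence,

$$\mathrm{Ent}(P)-\log n\to-\int_0^1h\log h-\rho\log\rho.\tag{12}$$

*Step 1: the acceptance rate forces the verifier's choice.* Extend $\mathcal D\cap\mathcal X$ to a $k$-element set $\mathcal D'\subseteq\mathcal X$ without using the order of $\mathcal X$. Let $J_1>J_2$ be the two largest indices in $\mathcal D'$, with $J_2=0$ if $k=1$. Let $B=\{J_1/n>y_0\}$, so that $\mathbb P(B)\to1-\rho$. Let $J$ be the index of $W$ if $W\in\mathcal D'$, and zero otherwise.

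We have $\mathbb P(W\in\mathcal X)=1-\rho\le\mathbb P(W\in\mathcal D)$. By (11), $\mathbb P(W\in\mathcal X\setminus\mathcal D')\to0$. Consequently, $\mathbb E[J/n]\to\int yh(y)\,dy$.

The indices in $\mathcal D'$ form a uniform $k$-subset, so $\mathbb E[J_1\mathbf 1_B/n]$ has the same limit. Also $J\le J_1\mathbf 1_B$, because $P(x_j)>0$ implies $j/n>y_0$. Thus $(J_1\mathbf 1_B-J)/n\to0$ in probability.

On $B\cap\{J\ne J_1\}$, this difference is at least $(J_1-J_2)/n$, which converges in law to an almost surely positive variable. Hence $\mathbb P(B,\ J\ne J_1)\to0$. Outside an event of probability $o(1)$, we conclude that

$$W=x_{J_1}\ \text{ on }B,\qquad W\in\mathcal X'\ \text{ on }B^c.\tag{13}$$

*Step 2: the forced choice is independent of the scores.* Fix $b>0$ and put $S_w=(G_w-\log n+b)_+$. A union bound gives

$$\mathbb P\Big(\max_{w\in\mathcal X\cup\mathcal X'}G_w>t+\log n\Big)\le2e^{-t}.$$

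So $\mathbb ES_W^2$ is bounded, and the exceptional event in (13) contributes $o(1)$ to $\mathbb ES_W$.

Condition on $\zeta,\mathcal X,\mathcal X'$ and $\mathcal D'$. The order of $\mathcal X$ is still uniform. Thus $x_{J_1}$ is uniform on $\mathcal D'$ and independent of $J_1$, whose law is unchanged. Write $\Sigma_i(\mathcal X)$ for the sum of the $i$ largest values of $S_w$ on $\mathcal X$. Since $\mathcal X$ and $\mathcal X'$ have the same law given $\zeta$,

$$\mathbb ES_W\le\frac{\mathbb P(B)}k\,\mathbb E\Sigma_k(\mathcal X)+\mathbb P(B^c)\,\mathbb E\Sigma_1(\mathcal X)+o(1).\tag{14}$$

*Step 3: dependence among the scores does not help.* Let $N_t$ count the tokens of $\mathcal X$ with $G_w>t+\log n$, and let $\phi_t(\zeta)$ be the fraction of $\mathcal W$ with this property. Then $\Sigma_i(\mathcal X)=\int_{-b}^\infty\min\{i,N_t\}\,dt$ and $\mathbb E\phi_t\le e^{-t}/n$.

Given $\zeta$, the law of $N_t$ is within total variation $n^2/N$ of $\mathrm{Bin}(n,\phi_t)$. The map $\phi\mapsto\mathbb E\min\{i,\mathrm{Bin}(n,\phi)\}$ is nondecreasing and concave, being the Bernstein polynomial of such a function. Jensen's inequality therefore gives

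$$\limsup\mathbb E\min\{i,N_t\}\le\mathbb E\min\{i,\mathrm{Poisson}(e^{-t})\}.$$

Since $\mathbb EN_t\le e^{-t}$, the reverse Fatou lemma applies. With $\Gamma_j\sim\mathrm{Gamma}(j)$, it yields

$$\limsup\mathbb E\Sigma_i(\mathcal X)\le\sum_{j=1}^i\mathbb E(b-\log\Gamma_j)_+.$$

Insert this in (14), use $G_W-\log n\le S_W-b$, and let $b\to\infty$. Since $\frac1k\sum_{j=1}^kH_{j-1}=H_k-1$, we obtain

$$\limsup\big(\mathbb EG_W-\gamma-\log n\big)\le-(1-\rho)(H_k-1).$$

By (12) and (9), the average loss has limit inferior at least $\ell_k(\rho)$. ∎

### B.5 Proof of Theorem 3.4

*Efficiency.* Since $Q(\mathcal K)\ge|\mathcal K|/k$, the dummy token has nonnegative mass. Unbiasedness and the bound $\mathrm{Ent}(P)-\ell_k^*$ follow from Theorems 3.1 and 3.2 and $\ell_{k'}^*\le\ell_k^*$.

Put $\rho'=\rho_{k'}(P,Q')$. Pinned tokens are always drafted and are output only in the fallback. Hence $1-A_k\le\rho'-P(\mathcal K)$.

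Some maximizer for $\rho'$ consists of the dummy token and a set $C\subseteq\mathcal W\setminus\mathcal K$. With $x=1-Q(C\cup\mathcal K)$, Bernoulli's inequality gives

$$\rho'-P(\mathcal K)=(1-kx/k')^{k'}-P(C\cup\mathcal K)\le(1-x)^k-P(C\cup\mathcal K)\le\rho_k(P,Q).$$

*The effect of pinning.* Every real token satisfies

$$\pi_w:=1-(1-Q'_w)^{k'}\le\tfrac56,\qquad(k'+1)Q'_w\le\tfrac74.\tag{15}$$

Indeed, if $k'\ge2$, then $Q'_w\le7/(6k')$ and $(1-7/(6k'))^{k'}\ge(5/12)^2>1/6$. If $k'=1$, then $Q'_w\le k-7(k-1)/6\le5/6$.

For the rest of this proof, drop the primes and let $\epsilon=1-\max_wP_w$.

*Step 1: direct outputs carry signal.* Suppose $a_w>0$. Given a direct output $w$, the variable $d=E_w/\tau$ has density $h(y_w(d))/a_w$ on $(0,Q_w)$.

Since $\nu_w$ has density at most one, $y_w(d)+d$ is nonincreasing and at most one. Hence $y_w(d)/(1-d)$ is nonincreasing, and so is $h(y_w(d))/(1-d)^{k-1}$. By this monotone likelihood ratio, $d$ is stochastically at most the minimum of $k$ uniform variables conditioned to lie below $Q_w$.

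That conditional law is the law of $q(\pi_wV)$, where $V$ is uniform and $q(v)=1-(1-v)^{1/k}$. Convexity and $q(0)=0$ give $q(\pi_wV)\le\pi_wq(V)$. Thus $\mathbb E\log d\le\log\pi_w-H_k$, and

$$\sigma_w^{\rm dir}\ge a_w\log(1/\pi_w)\ge a_w\log\tfrac65.\tag{16}$$

*Step 2: the fallback does not cancel it.* Suppose $r_w>0$, and define

$$\Phi(s)=\sigma_w^{\rm dir}-\rho s\big(\gamma+\mathbb E\log(Q_wT+sZ)\big),\qquad0<s\le1.$$

By (5), $\sigma_w=\Phi(s_w)$. Moreover, $\Phi(1)=\mathbb E[(G_w-\gamma)\mathbf 1_{\mathcal E}]$, where $\mathcal E$ is the event that $w$ is output directly or the fallback occurs. Equivalently, $\mathcal E$ says that no other token has a priority exceeding both $y_0$ and all priorities of $w$.

Lower $E_w$ while fixing all other variables, including the gaps. If $Q_w=0$, the event $\mathcal E$ is unaffected. Otherwise, all arrivals of $w$ move earlier by some $\Delta$, and $\tau$ decreases by an amount in $[0,\Delta]$. The priorities of other tokens decrease or disappear, and no new ones appear.

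If the first arrival $t$ of $w$ was among the first $k$, it remains so. Its priority does not decrease, because $(t-\Delta)/(\tau-\Delta)\le t/\tau$. Thus $\mathbf 1_{\mathcal E}$ is nondecreasing in $G_w$, which implies $\Phi(1)\ge0$.

With $s=s_w$, we have the identity

$$\Phi(s)=(1-s)\sigma_w^{\rm dir}+s\Phi(1)+r_w\,\mathbb E\log\frac{Q_wT+Z}{Q_wT+sZ}.$$

The logarithm is at least $(1-s)Z/(Q_wT+Z)$. By Cauchy–Schwarz, (7) and (15),

$$\mathbb E\frac Z{Q_wT+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(Q_wT+Z)]}\ge\frac4{15}>\log\tfrac65.$$

Together with (16), this gives $\sigma_w\ge(1-s_w)P_w\log\frac65\ge0$ for every token. Since $\sum_ws_w\le1$,

$$\mathsf{Sig}\ge\epsilon\log\tfrac65.\tag{17}$$

*Step 3: the loss is $O(\epsilon)$.* We have $H_k-1\le\log k$, and $h(y)\ge ky^k$ for $y>y_0$. Hence (8) implies

$$\sigma_w\ge-P_w\log P_w+\mathbb E\big[\log\max\{F,\rho\}\,\mathbf 1\{W=w\}\big].$$

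Sum this over all tokens except a mode $w^*$ of $P$. The event $W\ne w^*$ has probability $\epsilon$, and $F$ is uniform. The expectations therefore sum to at least

$$\epsilon\int_0^1\log\max\{\epsilon v,\rho\}\,dv\ \ge\ \epsilon\int_0^1\log\frac{(\epsilon+\rho)v}{1+v}\,dv\ =\ \epsilon\log\frac{\epsilon+\rho}4 .$$

Since $1-\epsilon=a_{w^*}+r_{w^*}\le\pi_{w^*}+\rho$, (15) gives $\epsilon+\rho\ge1/6$. Finally, $\sigma_{w^*}\ge0\ge-P_{w^*}\log P_{w^*}-\epsilon$. Therefore

$$\mathsf{Sig}\ge\mathrm{Ent}(P)-(1+\log24)\,\epsilon .$$

This proves the second bound, as $1+\log24<4.2$. The third follows from (17) and $(1+\log24)/\log\frac65<23$. ∎

**Proof of Remark 3.1.** Let $Q_u=1-\epsilon$ and $Q_v=\epsilon$. Applying (**R3**) with $P=Q$ forces the single draft to have law $Q$. Let $B$ be the event that the draft is $v$.

Now take $P_u=1-\epsilon$ and $P_w=\epsilon$ for a third token $w$. Then (**R3**) forces $\{W=w\}=B$, so

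$$\mathsf{Sig}=\mathbb E[(G_w-\gamma)\mathbf 1_B]+\mathbb E[(\gamma+\log E_u)\mathbf 1_B].$$

By Bessel's inequality, the first term is arbitrarily small for some $w$ in a large vocabulary. Since $\mathbb E[E_u\mid B]\le1+\log(1/\epsilon)$, the second is at most $\epsilon(\gamma+\log(1+\log(1/\epsilon)))$. This is $o(\mathrm{Ent}(P))$ as $\epsilon\to0$. ∎

### B.6 Proof of Theorem 3.5

If $Q(C)=1-u$, then $Q(C)^k-P(C)\le(1-u)^k-(1-Mu)_+$. This function vanishes at zero, is convex on $[0,1/M]$, and decreases afterwards. Hence $\rho\le(1-1/M)^k$.

Put $x=k/M$. For $x<2$, the claimed bound on the loss exceeds $\gamma$, so assume $x\ge2$. Let $z_1<1$ be the pointer after the first token is served. Put $z_*=\max\{z_1,y_0\}$ and $\eta=z_*^k$.

We claim that $\eta\le e^{1-x}$. This is clear if $z_*=y_0$. Otherwise, the stopping rule gives $1-\eta\le M(1-z_1)\le\log(1/\eta)/x$. Therefore $x\le\log(1/\eta)/(1-\eta)\le1+\log(1/\eta)$, as claimed.

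From the first allocation onward, the pool has constant density on $[z_1,1]$. So each $\nu_w$ has a constant density $\theta_w$ there, and $\theta_w(1-\eta)\le a_w\le P_w$.

Use (3) on $\{F>\eta\}$. On $\{F\le\eta\}$, use (10) and $k(1-Y)\ge1-F\ge1-\eta$. This gives

$$\frac{E_W}{P_W\,\tau(1-Y)}\le\frac1{1-\eta}\times\begin{cases}1,&F>\eta,\\(1+kZ/\tau)/F,&F\le\eta.\end{cases}$$

Since $\mathbb E\log(\tau(1-Y))=-\gamma$, the expected logarithm of the left side is exactly the loss. By independence, $\mathbb E[kZ/\tau]=1$ and Jensen's inequality,

$$\mathrm{Ent}(P)-\mathsf{Sig}\le-\log(1-\eta)+\eta\log2+\eta\big(1+\log(1/\eta)\big).$$

For $\eta\le1/e$, we have $-\log(1-\eta)\le1.25\,\eta$. The loss is thus at most $\eta(3+\log(1/\eta))$. This function is increasing on $[0,1]$, so it is at most $(2+x)e^{1-x}$. ∎
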